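# Mixed-Integer DAE Optimal Control Without an Index Assumption: The Integer Gap Vanishes Generically in $C^1$, but Not in $C^r$ for $r>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with discrete controls and semi-explicit Differential Algebraic Equations (DAEs) whose data are continuously differentiable. For index one, outer convexification is known to give a lower bound without an integer gap. We drop every assumption on the index and on solvability, and allow a small time-invariant alteration of the algebraic equations instead. Every solution of the convexified DAE turns out to be a limit of exact integer solutions of DAEs whose algebraic equations converge to the given ones in $C^1$. For a Baire-generic $C^1$ alteration the integer gap is zero, where state constraints and boundary conditions are met up to an arbitrarily small tolerance. The exponent one is sharp: for every $r>1$ we give a problem, with a time-dependent differential equation, whose gap survives all time-invariant alterations that are small in $C^r$. For $r\ge2$ this happens even with smooth data.

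**Key words.** mixed-integer optimal control, DAE, outer convexification, integer gap, genericity

## 1. Introduction

Switches, valves and clutches are modeled by discrete controls, and the networks in which they act by algebraic equations. The result is a *mixed-integer optimal control problem* (MIOCP) subject to

$$\dot x=f(t,x,y,u,v),\qquad 0=g(x,y,u,v),$$

with a continuous-valued control $u$ and a discrete control $v$. A standard approach is to relax $v$ by *outer convexification*. For ordinary differential equations the resulting lower bound can be approached arbitrarily closely by integer controls [16].

Gerdts and Sager [4, Corollary 4.3] carried this over to DAEs with a uniformly invertible matrix $g'_y$ by eliminating $y$. They left open how the algebraic equations may be altered so that a DAE formulation has this property, and what happens without index one. The second question concerns higher index as well as impasse points, at which branches of $y$ meet and end.

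Relaxations in DAE form can be written with *vanishing constraints* [5]. Rounding then satisfies the constraints up to a residual that tends to zero with the grid size [6]. A small residual does not imply that a solution is nearby, however; see Example 2.3. Related work treats averaging for linear switched DAEs with jumps [10], the connection between gaps and abnormal multipliers [13], and necessary conditions under weakened regularity [1, 8]. We know of no earlier result that gives exactly feasible integer solutions without a rank or controllability assumption.

We replace $g$ by $g+p$, where the *alteration* $p=p(x,y,u,v)$ is small, and keep $f$ fixed. For continuously differentiable $f$ and $g$ we prove the following.

1. For every DAE, the relaxed trajectories are exactly the limits of uniformly bounded integer solutions under alterations that tend to zero in $C^1$ (Theorem 4.2). Hence no lower bound that is robust against $C^1$-small errors in $g$ can exceed the relaxed one.
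2. For all $p$ in a residual subset of $C^1$, the altered problem has no integer gap (Theorem 4.3, Corollary 4.4). The DAE holds exactly, and the controls are constant on the intervals of an equidistant grid. State constraints and boundary conditions hold up to an arbitrarily small tolerance, as in [16].
3. Both statements are false in $C^r$ for every $r>1$, already with one algebraic variable (Theorem 5.1). For $r\ge2$ they are false even for smooth $f$ and polynomial $g$ (Theorem 5.2). In these examples $f$ depends on time and $p$ does not.

The second result is not a reduction to index one, because singular points of $g$ cannot in general be removed by small alterations.

Section 2 states the problems. Section 3 constructs the alteration, a fine corrugation in the spirit of Nash [11] that is placed on a dense forest [2, 17]. Section 4 combines it with the extremal aiming rule of Krasovskii and Subbotin [7] and with a category argument of a type that goes back to Orlicz [12]. Section 5 contains the counterexamples, and Section 6 a summary.

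We write $C_b^r$ for the Banach space of alterations whose derivatives in $(x,y,u)$ up to order $\lfloor r\rfloor$ are continuous and bounded, the highest ones being Hölder continuous with exponent $r-\lfloor r\rfloor$ if $r$ is not an integer. The norm $\|p\|_r$ is the maximum of these bounds. By $\deg(G,D)$ we mean the Brouwer degree of $G$ on a bounded open set $D$ with respect to $0$. This notation includes the requirement that $G\ne0$ on $\partial D$.

## 2. Outer convexification in DAE form

Let $\mathcal I=[0,T]$ and $\mathcal V=\{v^1,\dots,v^{n_\omega}\}$. Let $\mathcal U\subseteq\mathbb R^{n_u}$ and $\mathcal X_0\subseteq\mathbb R^{n_x}$ be closed and non-empty. The functions $f$ and $g$ take values in $\mathbb R^{n_x}$ and $\mathbb R^{n_y}$ and are continuously differentiable for each $v\in\mathcal V$. The functions $\varphi,s,\psi$ are continuous.

**Problem 2.1 (MIOCP).** *Minimize $\varphi(x(0),x(T))$ over Lipschitz functions $x$ and bounded measurable functions $y,u,v$ subject to*

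$$\dot x=f(t,x,y,u,v),\quad 0=g(x,y,u,v),\quad u\in\mathcal U,\quad v\in\mathcal V\quad\text{a.e.},\qquad x(0)\in\mathcal X_0,\tag{2.1}$$

*where $y(t)\in\mathbb R^{n_y}$, and subject to*

$$s(x(t))\le0\ \text{ in }\mathcal I,\qquad \psi(x(0),x(T))=0.\tag{2.2}$$

In the relaxation each mode receives its own copies of $(y,u)$.

**Problem 2.2 (Relaxed problem).** *In Problem 2.1 replace (2.1) by $x(0)\in\mathcal X_0$ and, almost everywhere,*

$$\dot x=\sum_{i,j}\omega_{ij}f(t,x,y_{ij},u_{ij},v^i),\qquad 0=\omega_{ij}\,g(x,y_{ij},u_{ij},v^i),\tag{2.3}$$

*with $u_{ij}\in\mathcal U$, $\omega_{ij}\ge0$ and $\sum\omega_{ij}=1$. Here $1\le i\le n_\omega$ and $0\le j\le n_x$, and all new functions are bounded and measurable.*

Let $\mathcal S(g)$ and $\mathcal R(g)$ be the sets of states $x$ that solve (2.1) and (2.3), respectively, with the supremum norm. Clearly $\mathcal S(g)\subseteq\mathcal R(g)$. A superscript $m$ means that $|x|$, $|y|$, $|u|$ and all copies are bounded by $m$. A subscript $N$ means that $u$ and $v$ are constant on each of $N$ equal subintervals of $\mathcal I$. We put

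$$K_m:=\{(x,y,u,v): |x|,|y|,|u|\le m,\ v\in\mathcal V\}.$$

The *value* of a set $\mathcal A$ of trajectories is

$$V(\mathcal A):=\lim_{\varepsilon\downarrow0}\ \inf\{\varphi(x(0),x(T)) : x\in\mathcal A\text{ violates (2.2) by at most }\varepsilon\}.$$

It depends only on the closure of $\mathcal A$. There is an *integer gap* if $V(\mathcal S(g))>V(\mathcal R(g))$. The tolerance in (2.2) is needed even without algebraic equations, as $\dot x=\pm1$, $x^2\le0$ shows. No tolerance is granted in (2.1).

**Example 2.3.** Consider

$$\dot x=-v,\qquad 0=y^2-vx,\qquad v\in\{-1,1\},\qquad x(0)=0.$$

The function $x\equiv0$ is a relaxed solution, and fast switching with $y=0$ leaves an arbitrarily small residual. An exact integer solution would satisfy $\frac{d}{dt}x^2=-2y^2\le0$. Hence $x\equiv0$, which contradicts $|\dot x|=1$.

No alteration with $\|p\|_1<1$ gives index one. For $v=1$ the altered equation is solvable at $x=1$ and not at $x=-1$, and its solutions are bounded in between. At the smallest solvable $x$ they must be singular. ■

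**Lemma 2.4.** *If $\|p_k\|_0\to0$ and $x_k\in\mathcal R^m(g+p_k)$, then a subsequence of $(x_k)$ converges to an element of $\mathcal R^m(g)$.*

*Proof.* The $x_k$ are bounded and equi-Lipschitz. Along a subsequence they converge to some $x$, and the associated measures $dt\otimes\sum\omega_{ij}\delta_{(y_{ij},u_{ij},v^i)}$ converge weakly to a measure $dt\otimes\mu_t$. In the limit $\dot x=\int f\,d\mu_t$ and $\int|g|\,d\mu_t=0$ almost everywhere. Carathéodory's theorem and measurable selection give (2.3). ∎

## 3. Corrugated algebraic equations

Where $g'_y$ is almost singular, $y$ can move a long way along some line while $g$ hardly changes. We place small bumps so that every such line meets one of them.

**Lemma 3.1.** *Let $n\ge1$ and $0<c<1$. There are $R>0$ and disjoint sets $P_1,\dots,P_{n+1}\subset\mathbb R^n$ such that distinct points of their union have distance at least $4$, and every segment of length $R$ has distance at most $c$ from each $P_\ell$.*

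*Proof.* Let $R\ge10$. On the torus $\mathbb R^n/(4R\,\mathbb Z^n)$ take $n+1$ independent Poisson processes of intensity one. Delete every point that has another point within distance $4$.

Fix $\ell$ and a point $z$. Consider the event that, before deletion, $B(z,5)$ contains exactly one point, and that this point belongs to process $\ell$ and lies in $B(z,c/2)$. Such a point survives. The event has a probability $q>0$ that does not depend on $z$ or $R$.

A segment of length $R$ carries $\lfloor R/10\rfloor$ disjoint balls $B(z,5)$. It is therefore farther than $c/2$ from all survivors of process $\ell$ with probability at most $(1-q)^{\lfloor R/10\rfloor}$. There is a family of $O(R^{2n})$ such segments that approximates every segment of length $R$ in the torus within $c/2$. For large $R$ the union bound over this family and over $\ell$ is less than one. Lift a successful configuration to $\mathbb R^n$. ∎

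Let $\sigma(B)$ denote the least singular value of a square matrix $B$. The next lemma produces stable zeros in any prescribed half-space.

**Lemma 3.2 (Corrugation).** *There is $C_0=C_0(n)\ge1$ with the following property. For every $\beta\ge1$ there are numbers $\sigma_0,\mu,R>0$ and a smooth map $\Phi:\mathbb R^n\to\mathbb R^n$ with $|\Phi|,|\Phi'|\le C_0$ such that, whenever*

$$|B|\le\beta,\qquad\sigma(B)\le\sigma_0,\qquad z_0,\xi\in\mathbb R^n,$$

*the map $G(z):=Bz+\Phi(z_0+z)$ and some open ball $D\subseteq B(0,R+1)$ satisfy*

$$|G|\ge\mu\ \text{ on }\partial D,\qquad\deg(G,D)\ne0,\qquad\xi^\top z\le0\ \text{ on }\bar D.$$

*Proof.* A matrix has at most $n$ eigenvalues. By compactness there is thus $\Lambda\ge1$ such that each $B$ with $|B|\le\beta$ admits $\ell\in\{1,\dots,n+1\}$ with $|(B+\ell I)^{-1}|\le\Lambda$. Put

$$K:=\beta+n+1,\qquad\varrho:=\frac1{4K},\qquad c:=\frac{\varrho}{4\Lambda K},\qquad\mu:=\frac{\varrho}{2\Lambda}.$$

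Take $R$ and $P_\ell$ from Lemma 3.1 and let $\sigma_0:=c/R$. Fix a smooth function $\chi_0$ that equals one on the closed unit ball and has support in $B(0,2)$. Define

$$\Phi(z):=\sum_{\ell=1}^{n+1}\sum_{a\in P_\ell}\ell\,\chi_0(z-a)\,(z-a).$$

The summands have disjoint supports, so the bounds on $\Phi$ and $\Phi'$ depend only on $n$.

Let $B,z_0,\xi$ be given, without loss of generality with $|\xi|=1$, and choose $\ell$ as above. Choose a unit vector $e$ with $|Be|\le\sigma_0$, with its sign such that $\xi^\top e\le0$. The vector $z^*:=-\frac\varrho\ell(B+\ell I)\xi$ has norm at most $1/4$. By Lemma 3.1 there are $t\in[0,R]$ and $w$ with $|w|\le c$ such that

$$a:=z_0+z^*+te+w\in P_\ell.$$

Let $D$ be the ball of radius $\varrho$ about $te-\varrho\xi$. Then $\xi^\top z\le0$ on $\bar D$. For $z=te-\varrho\xi+z'$ with $|z'|\le\varrho$ we have $|z_0+z-a|\le2\varrho+\frac14+c\le1$, and therefore

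$$G(z)=(B+\ell I)z'+tBe-\ell w.$$

On $\partial D$ the first term has norm at least $\varrho/\Lambda$. The other two have total norm at most $(n+2)c\le\varrho/(4\Lambda)$. This gives the bound on $\partial D$ and degree $\pm1$. ∎

A non-zero degree gives zeros, but not necessarily a continuous branch of them. To solve the DAE we use a generic property. Call $g$ *light* if no zero set of $g(x,\cdot,u,v)$ contains a compact connected set with more than one point.

**Lemma 3.3.** *The set of $p\in C_b^1$ for which $g+p$ is light is residual.*

*Proof.* Let $F_m$ be the set of those $p$ for which some zero set of $(g+p)(x,\cdot,u,v)$ contains, within $K_m$, a compact connected set of diameter at least $1/m$. Hausdorff limits of compact connected sets are connected, so $F_m$ is closed.

Any $g+p$ can be approximated in $C^1$ on a neighborhood of $K_m$ by a polynomial map. Add $\varepsilon(y_1^d,\dots,y_{n_y}^d)$, with $d$ larger than its degree and $\varepsilon>0$ small. For fixed $(x,u,v)$ the complex zeros of the sum form a bounded algebraic set, hence a finite one. Gluing to $g+p$ with a fixed cut-off function shows that $F_m$ has no interior. ∎

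**Lemma 3.4.** *Let $g$ be light and fix $(u,v)$. Suppose that $\deg(g(x,\cdot,u,v),D)\ne0$ for all $x$ with $|x-x_0|\le Mh$, and that $|f|\le M$ for these $x$, for $y\in\bar D$ and for $t\in[t_0,t_0+h]$. Then the DAE with the constant controls $(u,v)$ has a solution on $[t_0,t_0+h]$ with $x(t_0)=x_0$ and $y(t)\in\bar D$.*

*Proof.* Call $y$ *essential* for $x$ if each neighborhood of $y$ contains an open set on which $g(x,\cdot,u,v)$ has non-zero degree. The essential points form a closed set $E(x)$ of zeros.

Every open set of non-zero degree meets $E(x)$. Indeed, its zeros form a compact totally disconnected set. They can be covered by finitely many disjoint open subsets of arbitrarily small diameter, one of which has non-zero degree by additivity. Iteration gives nested sets whose zeros shrink to an essential point.

The degree is stable under small changes of $x$. Hence $x\mapsto E(x)\cap D$ is lower semicontinuous with non-empty compact values. So is

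$$(t,x)\mapsto f(t,x,E(x)\cap D,u,v).$$

By the theorem of Bressan [3] and Łojasiewicz [9], a differential inclusion with a bounded, lower semicontinuous, non-empty compact-valued right-hand side has a solution. The bound $M$ keeps it in the given ball. Measurable selection yields $y$. ∎

## 4. Relaxed solutions as limits of integer solutions

Making the algebraic equations solvable near a relaxed trajectory is not enough. A corrugation of wavelength $\lambda$ moves $y$ by an amount of order $\lambda$, and the resulting drift of $x$ can be much larger than the solvability margin that was gained. We cancel this drift by means of the half-space in Lemma 3.2, and switch the corrugation off where $g'_y$ is well conditioned.

**Proposition 4.1.** *Let $m\in\mathbb N$ and $0<\varepsilon\le1$. There are a smooth, compactly supported $p$ with $\|p\|_1\le\varepsilon$ and numbers $\eta>0$, $N_0$ with the following property. If $\tilde g$ is light, $\|\tilde g-g-p\|_0\le\eta$ and $N\ge N_0$, then every element of $\mathcal R^m(g)$ lies within $\varepsilon$ of an element of $\mathcal S_N^{m+1}(\tilde g)$.*

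*Proof. Step 1: the alteration.* By Lemma 2.4, $\mathcal R^m(g)$ has a finite $\varepsilon/2$-net. It suffices to approximate its members within $\varepsilon/2$. For each member fix a solution of (2.3) and write $\zeta_{ij}=(x,y_{ij},u_{ij},v^i)$. Let $\nu$ be the sum over the net of the occupation measures

$$\int_0^T\sum_{i,j}\omega_{ij}(t)\,\delta_{\zeta_{ij}(t)}\,dt.$$

It is a finite measure on $Z:=\{\zeta\in K_m:g(\zeta)=0\}$.

Let $M\ge1$ bound $|f|$, $|f'|$ and $|g'|$ on $\mathcal I\times K_{m+1}$. Put $\varepsilon_0:=\varepsilon/(2C_0)$ and apply Lemma 3.2 with $n=n_y$ and $\beta=M/\varepsilon_0$. Abbreviate $\sigma(\zeta):=\sigma(g'_y(\zeta))$. Choose

$$0<\sigma_1<\varepsilon_0\sigma_0\quad\text{with}\quad\nu\{\sigma=\sigma_1\}=0,$$

and set

$$\delta:=\min\Big\{1,\frac{\varepsilon_0\mu}{2M}\Big\},\qquad L_0:=\max\Big\{R+1,\frac{4(M+2)}{\sigma_1}\Big\},\qquad L:=M(1+L_0).$$

For $0<\theta<\sigma_1/2$ split $Z$ into

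$$Z_-:=\{\sigma\le\sigma_1-\theta\},\qquad Z_0:=\{|\sigma-\sigma_1|<\theta\},\qquad Z_+:=\{\sigma\ge\sigma_1+\theta\}.$$

The constants $L$ and $\delta$ do not depend on $\theta$. We can therefore fix $\theta$ so small that

$$Le^{LT}\nu(Z_0)\le\delta/8.\tag{4.1}$$

Let $\chi$ be smooth and compactly supported, with values in $[0,1]$, equal to one near $Z_-$ and to zero near $Z_+$. For small $\lambda>0$ define

$$p(x,y,u,v):=\varepsilon_0\lambda\,\chi(x,y,u,v)\,\Phi(y/\lambda),\qquad\eta:=\lambda^2.\tag{4.2}$$

Then $|p|\le\lambda$ and $\|p\|_1\le\varepsilon/2+O(\lambda)\le\varepsilon$.

*Step 2: a local estimate.* Let $\zeta=(x,y,u,v)\in Z$ and $\zeta'=(x',y+\lambda z,u,v)$, where $|x'-x|\le d\le\delta\lambda$ and $|z|\le L_0$. By uniform continuity of the derivatives there is $\kappa=\kappa(\lambda)>0$, tending to zero with $\lambda$, such that

$$\begin{aligned}|\tilde g(\zeta')-p(\zeta')-\lambda g'_y(\zeta)z|&\le Md+\lambda\kappa,\\ |f(t,\zeta')-f(t,\zeta)-\lambda f'_y(t,\zeta)z|&\le Md+\lambda\kappa.\end{aligned}\tag{4.3}$$

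We fix $\lambda\le\min\{\varepsilon/2,1/L_0\}$ so small that $\chi(\zeta')=1$ for $\zeta\in Z_-$, that $\chi(\zeta')=0$ for $\zeta\in Z_+$, and that

$$\kappa<\min\{1,\varepsilon_0\mu/2\},\qquad LTe^{LT}\kappa\le\delta/8.\tag{4.4}$$

We claim that for all $\zeta\in Z$, $t\in\mathcal I$, $|\xi|\le1$ and $0\le d\le\delta\lambda$ there is a ball $D\subseteq B(y,L_0\lambda)$ such that, for all $|x'-x|\le d$ and $y'\in\bar D$,

$$\begin{gathered}\deg(\tilde g(x',\cdot,u,v),D)\ne0,\\ \xi^\top\big(f(t,x',y',u,v)-f(t,\zeta)\big)\le L\big(d+\lambda\kappa+\lambda\mathbf 1_{Z_0}(\zeta)\big).\end{gathered}\tag{4.5}$$

If $\zeta\in Z_-$, apply Lemma 3.2 to $B=g'_y(\zeta)/\varepsilon_0$, to $z_0=y/\lambda$ and to the vector $f'_y(t,\zeta)^\top\xi$. Let $D$ be the image of the resulting ball under $z\mapsto y+\lambda z$. By (4.3),

$$\Big|\frac{\tilde g(\zeta')}{\varepsilon_0\lambda}-G(z)\Big|\le\frac{M\delta+\kappa}{\varepsilon_0}<\mu,$$

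so the degree is non-zero. The inequality in (4.5) follows from (4.3), because $\xi^\top f'_y(t,\zeta)z\le0$.

If $\zeta\notin Z_-$, then $\sigma(\zeta)\ge\sigma_1/2$ and $|p(\zeta')|\le\lambda\mathbf 1_{Z_0}(\zeta)$. Let $D$ be the ball about $y$ with radius

$$\varrho:=\frac4{\sigma_1}\big(Md+\lambda\kappa+\lambda\mathbf 1_{Z_0}(\zeta)\big)\le L_0\lambda.$$

On $\partial D$ the linear term $\lambda g'_y(\zeta)z$ is at least twice as large as its difference from $\tilde g(\zeta')$, so the degree is $\pm1$. The change in $f$ is at most $M(d+\varrho)$. This proves the claim.

*Step 3: rounding.* Let $x$ belong to the net, $h=T/N$ and $t_k=kh$. We construct an integer solution $\tilde x$ with $\tilde x(0)=x(0)$ interval by interval. Suppose that it is defined up to $t_k$, and that $d_k:=|\tilde x(t_k)-x(t_k)|$ satisfies

$$d_k+2Mh\le\delta\lambda.\tag{4.6}$$

Write $\tilde x(t_k)-x(t_k)=d_k\xi$ with $|\xi|=1$, and put

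$$\nu_k:=\int_{t_k}^{t_{k+1}}\sum_{i,j}\omega_{ij}\mathbf 1_{Z_0}(\zeta_{ij})\,dt.$$

Averaging with the weights $\omega_{ij}(t)\,dt/h$ yields a time $t^*\in[t_k,t_{k+1}]$ and a point $\zeta^*=\zeta_{ij}(t^*)\in Z$ with admissible controls such that

$$h\big(\xi^\top f(t^*,\zeta^*)+L\lambda\mathbf 1_{Z_0}(\zeta^*)\big)\le\xi^\top\big(x(t_{k+1})-x(t_k)\big)+L\lambda\nu_k.\tag{4.7}$$

Apply (4.5) to $\zeta^*,t^*,\xi$ and $d=d_k+2Mh$. The ball of radius $d$ about $x(t^*)$ contains the ball of radius $Mh$ about $\tilde x(t_k)$. Lemma 3.4 therefore continues $\tilde x$ to $t_{k+1}$ with the constant controls of $\zeta^*$.

Let $\Delta$ be the increment of $\tilde x-x$ over this interval. Then $|\Delta|\le2Mh$, and (4.5) and (4.7) give

$$\xi^\top\Delta\le r_k:=hL(d_k+2Mh+\lambda\kappa)+L\lambda\nu_k+Mh^2.$$

Thus $d_{k+1}^2\le d_k^2+2d_kr_k+4M^2h^2$. For $\bar d_k:=\max\{d_k,\sqrt h\}$ this implies

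$$\bar d_{k+1}\le\bar d_k+r_k+2M^2h^{3/2}.$$

We have $\sum_k\nu_k\le\nu(Z_0)$. The discrete Gronwall inequality, (4.1) and (4.4) now give

$$\bar d_{k+1}\le e^{LT}\big(L\lambda\nu(Z_0)+LT\lambda\kappa\big)+C\sqrt h\le\delta\lambda/4+C\sqrt h,$$

where $C$ depends only on $L,M,T$. Hence (4.6) holds at every step if $N$ exceeds some $N_0$. The solution stays in $K_{m+1}$, and $\|\tilde x-x\|_\infty\le\delta\lambda\le\varepsilon/2$. ∎

The first consequence holds for every DAE of the form (2.1).

**Theorem 4.2 (Characterization of relaxed solutions).** *A trajectory $x$ belongs to $\mathcal R(g)$ if and only if there are $m\in\mathbb N$, alterations with $\|p_k\|_1\to0$, and integer solutions $x_k\in\mathcal S^m(g+p_k)$ that converge uniformly to $x$. Their controls may be taken constant on the intervals of equidistant grids.*

*Proof.* Sufficiency is Lemma 2.4. For necessity apply Proposition 4.1 with $\varepsilon=1/k$. By Lemma 3.3 there is a light $\tilde g$ whose $C^1$ distance from $g+p$ is at most $\min\{\eta,1/k\}$. ∎

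The second consequence compares integer and relaxed solutions of one and the same equation.

**Theorem 4.3 (Generic exactness).** *There is a residual, hence dense, set $\mathcal P\subseteq C_b^1$, depending only on $f,g$ and the sets $\mathcal I,\mathcal U,\mathcal V,\mathcal X_0$, such that for all $p\in\mathcal P$ and $m\in\mathbb N$*

$$\lim_{N\to\infty}\ \sup_{x\in\mathcal R^m(g+p)}\operatorname{dist}\big(x,\mathcal S_N^{m+1}(g+p)\big)=0,$$

*where $\sup\emptyset=0$. In particular, $\mathcal S(g+p)$ and $\mathcal R(g+p)$ have the same closure.*

*Proof.* Let $\mathcal O_{m,k}$ be the union of all open subsets of $C_b^1$ on which the upper limit of this supremum is at most $1/k$ whenever $g+p$ is light. By Lemma 3.3 it suffices to show that $\mathcal O_{m,k}$ is dense.

Fix $p_0$. By Lemma 2.4, every sufficiently small open ball $\mathcal N$ about $p_0$ has the following property: for $\tilde p\in\mathcal N$, each element of $\mathcal R^m(g+\tilde p)$ lies within $1/(2k)$ of $\mathcal R^m(g+p_0)$.

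Apply Proposition 4.1 to $g+p_0$, with $\varepsilon$ smaller than $1/(2k)$ and than the radius of $\mathcal N$. The set

$$\{\tilde p\in\mathcal N:\|\tilde p-p_0-p\|_0<\eta\}$$

is open and contains $p_0+p$. By the triangle inequality it is contained in $\mathcal O_{m,k}$. ∎

Call a number $c$ a *robust lower bound* if there is $\varepsilon>0$ such that $\varphi\ge c$ for all integer solutions that belong to some $g+p$ with $\|p\|_1\le\varepsilon$ and violate (2.2) by at most $\varepsilon$.

**Corollary 4.4.**

*(a) For $p\in\mathcal P$ and all continuous $\varphi,s,\psi$ we have $V(\mathcal S(g+p))=V(\mathcal R(g+p))$.*

*(b) For every $g$, no robust lower bound exceeds $V(\mathcal R(g))$. If for some $\varepsilon>0$ the integer solutions in the definition are uniformly bounded, then every $c<V(\mathcal R(g))$ is a robust lower bound.*

*Proof.* Part (a) holds because $V$ depends only on closures.

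For (b), let $c$ be robust with tolerance $\varepsilon$. By Theorem 4.2, every relaxed solution with violation at most $\varepsilon/2$ has $\varphi\ge c$. If $c$ is not robust, there are integer solutions with $\varphi<c$ whose alterations and violations tend to zero. Under the boundedness assumption, Lemma 2.4 gives a feasible relaxed solution with $\varphi\le c$. ∎

**Remark 4.5.** Part (a) remains true with a single copy of $(y,u)$ per mode in (2.3), since the resulting trajectories lie between $\mathcal S$ and $\mathcal R$. Time-dependent algebraic equations are covered by adding time to the state.

## 5. Integer gaps that persist

We now show that $C^1$ cannot be replaced by a smoother class. Both examples have $\mathcal V=\{-1,1\}$, no continuous-valued control and no constraints (2.2). The alteration may depend on all states, on $y$ and on $v$. The first example uses the amplification of small errors by a non-Lipschitz right-hand side, which is known from the example of Pliś [14].

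**Theorem 5.1.** *Let $1<r\le2$. There are $c_0>0$ and a problem with $n_x=5$, $n_y=1$, $f\in C^1$ and $g$ locally of class $C^r$ such that*

$$V(\mathcal R(g+p))=0,\qquad c_0\le V(\mathcal S(g+p))<\infty\qquad\text{whenever }\|p\|_r\le1/10.$$

*For $r=2$ the function $g$ is polynomial, so this case also covers all $r>2$.*

*Proof.* Choose $q\in(1,r)$ and an even number $k\ge6$ with $kq+1<kr$. Let $\tau$ be smooth and 1-periodic, positive off the integers, with $\tau(t)=t^k$ for $|t|\le1/4$. On $\mathcal I=[0,6]$ take smooth functions $\chi_i\ge0$ such that

- $\chi_1\not\equiv0$ has support in $(0,1/2)$;
- $\chi_2$ has support in the intervals $(j+\frac14,j+\frac34)$, $j=1,\dots,4$, and integral $\pi/2$ over each;
- $\chi_3=0$ on $[0,1/2]$ and $\chi_3=1$ on $[3/4,6]$.

The state is $x=(a,b,w_1,w_2,E)$, with $|a(0)|,|b(0)|\le1$, $w(0)=0$ and $E(0)=0$. We minimize $E(6)$ subject to

$$\dot a=0,\qquad\dot b=\tfrac d{dt}\tau^r,\qquad\dot w=\chi_1\,(v,w_1^2)+\chi_2\,(-w_2,w_1),\qquad\dot E=\chi_3\operatorname{dist}\big(y,[\tau/2,2\tau]\big)^q,$$

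$$g(x,y,1)=|y|^r+ay-b-w_2-E,\qquad g(x,y,-1)=y-1.$$

Write $G(x,y):=(g+p)(x,y,1)$. In mode $-1$ the altered equation has a unique solution, which is Lipschitz in $x$ and within $1/10$ of one. Hence $v\equiv-1$ is feasible.

*The relaxed problem.* By Brouwer's fixed point theorem we can choose $a(0)$ and $b(0)$ such that $G$ and $G'_y$ vanish at $(x(0),0)$. Along the trajectory with $w\equiv0$ and $E\equiv0$ we then have

$$\big|G(x(t),y)-|y|^r+\tau^r\big|\le\tfrac1{10}(|y|^r+\tau^r).$$

So $G(x(t),\cdot)$ has a zero in $[\tau/2,2\tau]$. Use both modes with weight $1/2$ on $[0,1/2]$, and mode $1$ afterwards. This is a relaxed solution with cost zero.

*The integer problem.* Take an integer solution and put $\alpha(t):=G(x(t),0)$. We show that a small cost forces $\alpha(j)=0$ for $j=1,\dots,5$. For $0<\vartheta\le1/4$ consider the condition

$$E(j+\vartheta)-E(j-\vartheta)<c\,\vartheta^{kq+1},\qquad c:=8^{-kq-1}4^{-q}.\tag{5.1}$$

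Suppose that it holds. Then each of the four intervals $j\pm[\vartheta/2,\vartheta]$ and $j\pm[\vartheta/8,\vartheta/4]$ contains a time at which the algebraic equation holds and $\tau/4\le y\le9\tau/4$. Call these times $t_1<\dots<t_4$ and the values $y_1,\dots,y_4$. They are less than $1/2$, so $v(t_i)=1$. Moreover,

$$y_1-y_2\ge2^{-k-3}\vartheta^k,\qquad y_4-y_3\ge2^{-k-3}\vartheta^k.\tag{5.2}$$

All constants below depend only on $k,q,r$.

On $[j-\vartheta,j+\vartheta]$ only $b$ and $E$ move, and $|x(t)-x(j)|\le2\vartheta^k$. With $\gamma:=G'_y(x(j),0)$, the Hölder continuity of the derivative turns $G(x(t_i),y_i)=0$ into

$$\alpha(t_i)+\gamma y_i=O(\vartheta^{kr}).\tag{5.3}$$

For $t<t'$ in this interval we also have

$$\alpha(t)-\alpha(t')\ge\tfrac9{10}\big(E(t')-E(t)\big)-\tfrac{11}{10}\vartheta^{kr}.\tag{5.4}$$

Since $E$ is non-decreasing, (5.2)–(5.4) for the pair $t_1,t_2$ bound $\gamma$ from above by $O(\vartheta^{k(r-1)})$. The pair $t_3,t_4$ gives the same bound for $-\gamma$. Hence $\alpha(t_i)=O(\vartheta^{kr})$, and (5.4) gives

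$$E(t_4)-E(t_1)=O(\vartheta^{kr}).$$

Because $kr>kq+1$, there is $\vartheta_0$ such that for $\vartheta\le\vartheta_0$ this implies (5.1) with $\vartheta/2$ in place of $\vartheta$.

Suppose now that $E(6)<c_0:=c\,\vartheta_0^{kq+1}$. Then (5.1) holds for all $\vartheta=2^{-i}\vartheta_0$, and continuity gives $\alpha(j)=0$. This means

$$b(0)+w_2(j)+E(j)=p(x(j),0,1),\qquad j=1,\dots,5.\tag{5.5}$$

Between consecutive values of $j$, the vector $w$ turns by a right angle. In particular $w(5)=w(1)$, and (5.5) gives $E(5)=E(1)$. So all $E(j)$ agree, and (5.5) yields

$$|w_2(i)-w_2(j)|\le|w(1)|/5.$$

The pairs $(1,3)$ and $(2,4)$ now show that $w(1)=0$. But $w_2(1)=\int\chi_1w_1^2\,dt>0$, because $\dot w_1=\pm\chi_1$ on $[0,1/2]$. This contradiction proves $E(6)\ge c_0$. ∎

In this example $f$ is not twice differentiable. The next one has smooth data, and $f$ does not depend on $y$.

**Theorem 5.2.** *There are $\varepsilon>0$ and a problem with $n_y=4$, $f\in C^\infty$ and polynomial $g$ such that*

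$$\mathcal R(g+p)\ne\emptyset,\qquad\mathcal S(g+p)=\emptyset\qquad\text{whenever }\|p\|_2\le\varepsilon.$$

The idea is to force the state to meet a singular point of $g+p$ exactly, wherever that point lies, and to force this twice.

Identify $\mathbb R^4$ both with $\mathbb C^2$ and with the space $\mathbb H$ of Hermitian $2\times2$ matrices. Let $\mathcal L$ be the space of real-linear maps $\mathbb C^2\to\mathbb H$. We use the Hopf map

$$Q(y):=yy^*,\qquad C(S):=\{Q(y)+Sy:y\in\mathbb C^2\}\quad(S\in\mathcal L).$$

Its image $C(0)$ is a hollow cone, in contrast to the convex quadratic images found in lower dimensions [15]. Since $|Q(y)|=\operatorname{tr}Q(y)=|y|^2$, the map $S\mapsto C(S)$ has a closed graph.

**Lemma 5.3.** *Let $A\in\mathcal L$ and let $\Lambda:\mathcal L\to\mathbb H$ be linear. If $C(S)\subseteq C(S+A)+\Lambda S$ for all $S$, then $A=0$ and $\Lambda=0$.*

*Proof.* The choice $S=-A$ gives $\det(Q(y)-Ay+\Lambda A)\equiv0$. Write $Ay=P(y)+P(y)^*$ with $P$ complex-linear. The terms of degree two in $y$ and one in $\bar y$ give

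$$\bar y_1(y_1P_{22}-y_2P_{12})+\bar y_2(y_2P_{11}-y_1P_{21})\equiv0.$$

Both brackets vanish, so $P(y)=y\eta^*$ for some $\eta\in\mathbb C^2$. Thus $Q(y)+Ay=Q(y+\eta)-Q(\eta)$. The choice $S=0$ now shows that $Q(y)+Q(\eta)$ is singular for all $y$. Hence $\eta=0$ and $A=0$.

Since $C(-S)=C(S)$, this set is invariant under both translations $\pm\Lambda S$. The trace tends to $+\infty$ at infinity in $C(S)$, so $\Lambda S=0$. ∎

For each $(A,\Lambda)$ of norm one there is consequently a pair $(S,y)$ with $Q(y)+Sy\notin C(S+A)+\Lambda S$. This condition is open in all variables, so we may assume that $Q'(y)+S$ is invertible. By compactness, finitely many such pairs $(S_i,y_i)$ suffice. With $c_i:=Q(y_i)+S_iy_i$ we obtain

$$|(A,\Lambda)|=1\quad\Longrightarrow\quad c_i\notin C(S_i+A)+\Lambda S_i\ \text{ for some }i.\tag{5.6}$$

Choose $\tau_0\in(0,1]$ such that all $\tau_0S_i$, $\tau_0^2c_i$ and $\tau_0y_i$ have norm at most $1/4$. Let $\Gamma$ be the union of the arcs

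$$\{(\tau S_i,\tau^2c_i):0\le\tau\le\tau_0\}.$$

We call a function $G(S,c,y)$ *solvable on $\Gamma$* if $G(S,c,\cdot)$ has a zero with $|y|\le1$ for every $(S,c)\in\Gamma$.

**Lemma 5.4.** *Let $G$ be sufficiently close to $G_0(S,c,y):=Q(y)+Sy-c$ in $C^2$ on the set $|S|,|c|,|y|\le1$.*

*(a) If $G$, $G'_y$ and $G'_S$ vanish at the origin, then $G$ is solvable on $\Gamma$.*

*(b) If $G$ is solvable on $\Gamma$, then $G$ and $G'_y$ vanish at $(0,0,\eta)$ for some $|\eta|\le1$.*

*Proof.* (a) By Taylor's formula, $\tau^{-2}G(\tau S_i,\tau^2c_i,\tau y)$ is close to $Q(y)+S_iy-c_i$ for $y$ near $y_i$, uniformly in $0<\tau\le\tau_0$. The non-degenerate zero $y_i$ persists. For $\tau=0$ take $y=0$.

(b) Suppose that $G_k\to G_0$ are counterexamples. Let $\eta_k$ be a zero of $G_k(0,0,\cdot)$. Then $\eta_k\to0$. The pair $(G'_{k,y},G'_{k,S})$ at $(0,0,\eta_k)$ has a norm $\rho_k>0$ that tends to zero. After division by $\rho_k$ it converges along a subsequence to some $(A,\Lambda)$ of norm one.

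The Hessians of $G_k$ converge uniformly to the constant Hessian of $G_0$. For $|\eta_k+\rho_kz|\le1$ this gives

$$\rho_k^{-2}G_k(\rho_kS_i,\rho_k^2c_i,\eta_k+\rho_kz)=Q(z)+(S_i+A)z+\Lambda S_i-c_i+o(1)(1+|z|^2).$$

By assumption the left side has a zero $z_k$. These zeros are bounded because $|Q(z)|=|z|^2$. In the limit $c_i\in C(S_i+A)+\Lambda S_i$ for every $i$, contrary to (5.6). ∎

*Proof of Theorem 5.2.* The state is $x=(A,b,\Lambda,\beta,w)$, with $A\in\mathcal L$, $b\in\mathbb H$, a linear map $\Lambda:\mathcal L\to\mathbb H$ and $\beta,w\in\mathbb R$. Put

$$g(x,y,1)=Q(y)+Ay-b,\qquad g(x,y,-1)=(y_1^2+1-2w,\ y_2,\ y_3,\ y_4),$$

where the second formula uses real coordinates.

Choose a smooth curve $(S,c,\bar w)$ on $\mathcal I=[0,3]$ that vanishes at the integers, as follows. On each of $[0,1]$ and $[2,3]$ we have $\bar w=0$, and the image of $(S,c)$ is $\Gamma$. On $[1,2]$ the point $(S,c)$ moves along the first arc to its end. It waits there while $\bar w$ rises to one, rests, and returns to zero. Then it moves back.

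Let $\chi\ge0$ be smooth, not identically zero, and supported where $\bar w=1$. With $\tilde b:=b-\Lambda S(t)-c(t)$, the differential equations are

$$\dot A=\dot S,\qquad\dot\Lambda=0,\qquad\dot\beta=0,\qquad\dot w=\dot{\bar w},\qquad\dot{\tilde b}=\chi\operatorname{diag}\big(v,(\tilde b_{11}-\beta)^2\big).$$

Let $\mathcal X_0:=\{|x|\le\varepsilon_1,\ w=0\}$. For a state $x$ with $w=0$ define

$$G^x(S,c,y):=(g+p)\big((A+S,\ b+\Lambda S+c,\ \Lambda,\ \beta,\ 0),\,y,\,1\big).$$

Fix $\varepsilon_1$ so small that, for $|x|\le2\varepsilon_1$ and $\|p\|_2\le\varepsilon_1$, Lemma 5.4 applies to $G^x$ and all zeros of $G^x$ over $\Gamma$ satisfy $|y|\le1$. Next take $\chi$ so small that $|x(2)-x(0)|\le\varepsilon_1$ for all controls and all $x(0)\in\mathcal X_0$. Finally let $\|p\|_2\le\varepsilon$, with $\varepsilon$ much smaller than $\varepsilon_1$.

*A relaxed solution exists.* By Brouwer's theorem there is $x(0)\in\mathcal X_0$ with

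$$b=p,\qquad A=-p'_y,\qquad\Lambda=p'_A+p'_b\Lambda,\qquad\beta=p_{11},$$

where $p$ and its derivatives are evaluated at $(x(0),0,1)$. Use the weights $1/2$ on the support of $\chi$, and mode $1$ elsewhere. Then $\tilde b$ is constant.

While $w=0$, mode $1$ is solvable by Lemma 5.4(a). While $w\ne0$, it is solvable because the zero $\tau_0y_1$ of $G_0$ at the end of the first arc is non-degenerate. Mode $-1$ is solvable at $w=1$, where its unaltered equation has non-degenerate zeros.

*No integer solution exists.* At $w=0$ mode $-1$ is not solvable. An integer solution therefore uses mode $1$ almost everywhere on $[0,1]\cup[2,3]$. By continuity, both $G^{x(0)}$ and $G^{x(2)}$ are solvable on $\Gamma$. By Lemma 5.4(b), each of the states $x(0)$ and $x(2)$ admits $\eta$ with $|\eta|\le1$ and

$$Q'(\eta)+A+p'_y(x,\eta,1)=0,\qquad b=Q(\eta)+A\eta+p(x,\eta,1).$$

The two states differ only in $b$. Denote differences by $\Delta$. The linear map $\eta\mapsto Q'(\eta)$ is injective, so the first equation gives $|\Delta\eta|\le C\varepsilon|\Delta b|$. The second gives $|\Delta b|\le C|\Delta\eta|$. For small $\varepsilon$ this forces $\Delta b=0$. However,

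$$\Delta b_{22}=\int\chi\,(\tilde b_{11}-\beta)^2\,dt>0,$$

because $\dot{\tilde b}_{11}=\pm\chi$. ∎

## 6. Summary

We considered mixed-integer DAE optimal control problems with continuously differentiable data and no assumption on the index. Outer convexification with copies of the algebraic variables describes exactly the limits of bounded integer solutions under $C^1$-small alterations of the algebraic equations. For a generic $C^1$ alteration it has no integer gap, up to the usual tolerance in state constraints and boundary conditions. In every class $C^r$ with $r>1$ there are gaps that no small time-invariant alteration removes.

The results do not decide whether a prescribed DAE has a gap, and they give no rate in the grid size. We also leave open whether the gap vanishes generically for $r>1$ when the alteration may depend on time or when $f$ may be altered too, and whether smooth data admit persistent gaps for $1<r<2$.
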